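# Logarithmic Iteration Bounds for Explicit and Implicit Trust-Region Methods in Low-Rank Recovery under Restricted Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semidefinite least-squares problem with a solution of rank at most $r$ is often solved by applying a trust-region method to a factor with $p\ge r$ columns. We analyze this approach for a restricted isometry constant $\delta<1/(1+\sqrt{r/p})$ of order $2p$, the known threshold for excluding spurious second-order critical points. From every starting point, the classical method reduces the objective error by a factor $\varepsilon$ in $O(p\log(1/\varepsilon))$ iterations, plus a logarithmic term for the initial radius, provided its subproblems are solved to within a constant factor. An implicit trust-region method needs only $O(\log(1/\varepsilon))$ iterations. The constants depend on the margin to the threshold and on the algorithm parameters. They do not depend on the dimension or on the spectrum of the solution, whose rank may be less than $p$. We also show that exact minimization over Euclidean balls can require $p/2$ iterations, however the radii are chosen.

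## 1 Introduction

Let $\mathcal A$ be a linear map from the symmetric $n\times n$ matrices to $\mathbb R^m$, let $b\in\mathbb R^m$, and let $C$ be symmetric. The semidefinite least-squares problem is

$$\min_{X\succeq0}F(X),\qquad F(X)=\tfrac12\|\mathcal A(X)-b\|^2+\langle C,X\rangle ,$$

where unmarked norms are Euclidean or Frobenius norms. It includes matrix sensing ($C=0$) and its trace-regularized form ($C=tI$). If $\mathcal A$ is an isometry, $b=0$ and $C=A-tI$, the solution spans the eigenspace of $A$ belonging to the eigenvalues below $t$.

Suppose that the minimum $F_*$ is attained at a matrix $X_*$ of rank at most $r$, where $1\le r\le p\le n$. Following [3, 4], we minimize

$$f:\mathbb R^{n\times p}\to\mathbb R:\ Y\mapsto F(YY^T),$$

and we write $e(Y)=f(Y)-F_*$. Throughout, $F$ is scaled so that

$$\|\mathcal A(W)\|^2\le\|W\|^2\quad\text{if }\operatorname{rank}W\le2p. \tag{1}$$

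Our main hypothesis is that

$$\|\mathcal A(W)\|^2\ge\mu\|W\|^2\quad\text{if }\operatorname{rank}W\le p+r,\qquad \gamma:=\mu-\frac{1-\mu}2\sqrt{\frac rp}>0. \tag{2}$$

In terms of the restricted isometry constant $\delta=(1-\mu)/(1+\mu)$, the condition $\gamma>0$ reads $\delta<1/(1+\sqrt{r/p})$. Sharpening [5, 6], Zhang [7, 8] identified this threshold for the absence of spurious second-order critical points.

The absence of such points explains why a trust-region method succeeds, but says little about its speed. The available analyses rest on strict saddle parameters and a Lipschitz constant for the Hessian [9–11]. For the present problem, they lead to bounds that are polynomial in the condition number of $X_*$ on its range. When $p>\operatorname{rank}X_*$, the function $f$ may grow only quartically away from its minimizers, and one is left with general bounds that are polynomial in $1/\varepsilon$ [12]. The global linear rates of [13] require convexity.

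Better rates are known for specially designed algorithms. Preconditioned gradient methods converge linearly, independently of the condition number, from a good initial point [14, 15]. They also converge quickly from a small random point if $\delta$ is small in terms of the rank and condition number [16]. The projected gradient method, which works on $X$ itself, converges linearly under isometry conditions stronger than (2) [17–19].

Baker, Absil and Gallivan [1] took a different view of the trust-region mechanism. For the Rayleigh quotient of a pencil $(A,B)$, they found that the performance ratio of the Newton model is exactly $1/(1+s^TBs)$. The radius at which the model can be trusted therefore has nothing to do with the spectrum. This led them to define the trust region implicitly, by a lower bound on the ratio (see also [2]). Their formula concerns a single vector, and their evidence for the advantage of the implicit region was numerical.

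Here we analyze the performance ratio of $f$ for every block size. Under (1) and (2), and from every starting point, we obtain the following bounds on the number of iterations needed to reduce $e$ by a factor $\varepsilon$.

- The classical method needs $O(p\log(1/\varepsilon))$ iterations, plus a logarithmic term for the initial radius, if its steps achieve a fixed fraction of the optimal model decrease. It uses no preconditioner and no problem constants.
- An implicit method needs $O(\log(1/\varepsilon))$ iterations and rejects no step.

For fixed algorithm parameters, the constants are polynomial in $1/\gamma$ and depend on nothing else. Strict complementarity is not assumed. To our knowledge, these are the first global logarithmic bounds for trust-region methods on this problem that are free of the condition number or that allow a degenerate minimizer. The classical method can indeed need a number of iterations proportional to $p$, so the advantage of the implicit region is unbounded.

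The proof compares the Newton model with a projected gradient step. Ha, Liu and Barber [20] showed that second-order critical points of a factored problem are fixed points of that step. Lemma 4 is a quantitative form of their observation, with constants independent of $p$ and of the singular values of $Y$.

Section 2 recalls the classical method and bounds its performance ratio. Section 3 presents the implicit method. Section 4 proves the iteration bounds, and Section 5 gives lower bounds.

## 2 Trust-Region Method with Newton Model

Fix $Y$ and write $X=YY^T$, $G=\nabla F(X)$, $e=e(Y)$ and $J(S)=YS^T+SY^T$. Since $(Y+S)(Y+S)^T=X+J(S)+SS^T$, the Newton model of $f$ is

$$m_Y(S)=f(Y)+\langle G,J(S)\rangle+h(S),\qquad h(S)=\langle G,SS^T\rangle+\tfrac12\|\mathcal A(J(S))\|^2 .$$

We denote the model decrease, its maximum over a ball, and the performance ratio by

$$\pi_Y(S)=m_Y(0)-m_Y(S),\qquad \Pi_Y(\Delta)=\max_{\|S\|\le\Delta}\pi_Y(S),\qquad \rho_Y(S)=\frac{f(Y)-f(Y+S)}{\pi_Y(S)} .$$

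The subscript is dropped when $Y$ is clear. Algorithm 1 uses the radius update of [1, Algorithm 1], without a maximal radius. Exact solutions of the subproblem [21] meet its step requirement with $c=1$.

> **Algorithm 1 (Classical Trust-Region Algorithm)**
>
> *Data:* $\rho'\in(0,\frac14)$, $c\in(0,1]$. *Input:* $Y_0$ and $\Delta_0>0$.
>
> **for** $k=0,1,2,\dots$
>
> 1. Find $S_k$ with $\|S_k\|\le\Delta_k$ and $\pi_{Y_k}(S_k)\ge c\,\Pi_{Y_k}(\Delta_k)$. Require $\|S_k\|=\Delta_k$ unless $S_k$ is an unconstrained minimizer of the model.
> 2. Let $\rho_k=\rho_{Y_k}(S_k)$. If $\rho_k<\frac14$, set $\Delta_{k+1}=\Delta_k/4$. If $\rho_k>\frac34$ and $\|S_k\|=\Delta_k$, set $\Delta_{k+1}=2\Delta_k$. Otherwise keep the radius.
> 3. Set $Y_{k+1}=Y_k+S_k$ if $\rho_k>\rho'$, and $Y_{k+1}=Y_k$ otherwise.
>
> **end for**

Expanding $F$ gives the model error exactly:

$$f(Y+S)-m_Y(S)=\langle\mathcal A(J(S)),\mathcal A(SS^T)\rangle+\tfrac12\|\mathcal A(SS^T)\|^2 . \tag{3}$$

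The left-hand side equals $(1-\rho(S))\pi(S)$. A Lipschitz analysis would bound $\|J(S)\|$ by $2\|Y\|_2\|S\|$, which brings in the largest eigenvalue of $X$. We avoid this by noting that $\|\mathcal A(J(S))\|^2$ is itself a term of the model.

**Lemma 1** *Ratio Bound.*
*Let $\nu=\max\{0,-\lambda_{\min}(G)\}$ and $q=\Pi(\Delta)/\Delta^2>0$. If $\|S\|\le\Delta$ and $\pi(S)\ge c\,\Pi(\Delta)$, then*

$$1-\rho(S)\le\frac{\Delta\sqrt{8q+2\nu}+\Delta^2/2}{c\,q}.$$

*Proof.* The identity $\pi(S/2)=\pi(S)/2+h(S)/4$ gives $h(S)\le4\Pi(\Delta)$. Hence

$$\|\mathcal A(J(S))\|^2=2h(S)-2\langle G,SS^T\rangle\le(8q+2\nu)\Delta^2 .$$

By (1), $\|\mathcal A(SS^T)\|\le\Delta^2$. Insert both bounds in (3) and divide by $\pi(S)\ge cq\Delta^2$. □

Two elementary facts will be needed. First, any direction $D$ can be given a sign for which $\langle G,J(D)\rangle\le0$. With this sign,

$$\pi(tD)\ge t^2\pi(D)\quad(0\le t\le1),\qquad \pi(D)\ge\max\{\pi(-D),-h(D)\}. \tag{4}$$

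Second, let $\mathcal P_p$ be the set of positive semidefinite matrices of rank at most $p$. For $N\in\mathcal P_p$ and $t\ge0$ we have $0\le F(X+tN)-F_*\le e+t\langle G,N\rangle+\frac12t^2\|N\|^2$. Therefore

$$-\langle G,N\rangle\le\sqrt{2e}\,\|N\|,\qquad\text{and in particular}\qquad \nu\le\sqrt{2e}. \tag{5}$$

## 3 Implicit Trust-Region Method

As in [1], we fix $\rho'\in(0,1)$ and replace the ball by the set on which the model performs well:

$$\mathcal T_Y=\{S:\ f(Y)-f(Y+S)\ge\rho'\pi_Y(S)\ge0\}.$$

By (3), membership along a line through the origin is decided by explicit polynomials of degree at most four. Their coefficients require two applications of $\mathcal A$. It remains to choose the lines.

### 3.1 A Projected Direction

Let $M$ be symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $u_i$. A nearest point to $M$ in $\mathcal P_p$ is $[M]_p=\sum_{i\le p}(\lambda_i)_+u_iu_i^T$, and

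$$\|M-[M]_p\|^2=\|M\|^2-\sum_{i\le p}(\lambda_i)_+^2 . \tag{6}$$

**Lemma 2** *Projected Step.*
*For $\tau>0$, let $X_\tau=[X-G/\tau]_p$, $E=X-X_\tau$ and $G_\tau=G-\tau E$. Then*

$$\langle G,E\rangle\ge\tfrac\tau2\|E\|^2,\qquad G_\tau X_\tau=0,\qquad G_\tau\succeq-\tau\lambda_p(X_\tau)I .$$

*Proof.* With $M=X-G/\tau$, the first claim is the inequality $\|X_\tau-M\|^2\le\|X-M\|^2$. The others are read from the eigendecomposition of $G_\tau=\tau([M]_p-M)$. □

Now take $\tau=8$, and let $\lambda_i,u_i$ refer to $X-G/8$. Factor $X_8$ as $\tilde Y\tilde Y^T$, where

$$\tilde Y=\sum_{i\le p}\sqrt{(\lambda_i)_+}\;u_iv_i^T .$$

A polar decomposition provides an orthonormal basis $v_1,\dots,v_p$ of $\mathbb R^p$ for which $Y^T\tilde Y$ is symmetric positive semidefinite. With this choice, the first direction is $D_1=\tilde Y-Y$.

### 3.2 A Block Direction of Negative Curvature

The second direction pairs the strongest discarded eigenvectors with the weakest retained ones. For $i=1,\dots,p$, put

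$$\sigma_i=(\lambda_{p+1-i})_+,\qquad \kappa_i=8(\lambda_{p+i})_+,\qquad d_i=(\kappa_i-\sigma_i)_+,$$

with $\kappa_i=0$ if $p+i>n$. Define

$$D_2=\sum_{i:\,d_i>0}\sqrt{d_i}\;u_{p+i}v_{p+1-i}^T .$$

**Definition 3** *Block Cauchy Point.*
*The block Cauchy point $S^C_Y$ maximizes $\pi_Y$ over those points $tD_j$, with $j\in\{1,2\}$ and $|t|\le1$, that belong to $\mathcal T_Y$.*

Its computation requires at most $2p$ leading eigenpairs of $X-G/8$ and a fixed number of applications of $\mathcal A$ and its adjoint. It also uses the scaling (1).

> **Algorithm 2 (Implicit Trust-Region Algorithm)**
>
> *Data:* $\rho'\in(0,1)$. *Input:* $Y_0$.
>
> **for** $k=0,1,2,\dots$
>
> 1. Find $S_k\in\mathcal T_{Y_k}$ with $\pi_{Y_k}(S_k)\ge\pi_{Y_k}(S^C_{Y_k})$.
> 2. Set $Y_{k+1}=Y_k+S_k$.
>
> **end for**

The block Cauchy point is an admissible step, and so is any minimizer of the model over $\mathcal T_{Y_k}$. One may also improve the Cauchy point by conjugate gradient iterations that stop before leaving $\mathcal T_{Y_k}$.

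## 4 Analysis of Convergence

Define the decrement

$$\psi(X)=\max_{X'\in\mathcal P_p}\ \langle G,X-X'\rangle-\tfrac12\|X-X'\|^2 .$$

By (1), a projected gradient step of unit length decreases $F$ by at least $\psi(X)$. We first analyze both algorithms under the condition

$$\psi(YY^T)\ge\theta\,e(Y),\qquad 0<\theta\le1, \tag{7}$$

which is a rank-constrained form of the proximal Polyak–Łojasiewicz inequality [22]. We then derive (7) from (2). We use the abbreviation

$$a=(\theta^2/400)^2,$$

and we make no attempt to optimize constants. The constants implied by $O(\cdot)$ in this section are absolute.

### 4.1 Decrease of the Model

**Lemma 4** *Descent Direction.*
*Suppose that $e>0$ and that (7) holds at $Y$. Then there are $D\in\{\pm D_1,\pm D_2\}$ and $w\ge ae$ such that*

$$\pi(tD)\ge t^2w\quad(0\le t\le1),\qquad \|DD^T\|^2\le2w,\qquad \|DY^T\|^2\le7w/\theta .$$

*Proof.* Write $\tilde X=X_8$, $E=X-\tilde X$, $\tilde G=G-8E$, $z=\|E\|$ and $g=\langle G,E\rangle$. Lemma 2 gives $g\ge4z^2$.

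We begin with a standard estimate for aligned factors (compare [6, 23]). Let $T=(Y+\tilde Y)/2$. Then $-E=TD_1^T+D_1T^T$, and $T^TD_1$ is symmetric, so

$$z^2=2\langle T^TT,D_1^TD_1\rangle+2\|T^TD_1\|^2 .$$

Since $Y^T\tilde Y\succeq0$, the matrix $4T^TT$ dominates both $D_1^TD_1$ and $Y^TY$. Hence

$$\|D_1D_1^T\|^2\le2z^2,\qquad \|D_1Y^T\|^2\le2z^2 . \tag{8}$$

*Case 1: $g\ge4ae$.* We have $J(D_1)+D_1D_1^T=-E$, so $\|J(D_1)\|\le(1+\sqrt2)z$. By (1),

$$\pi(D_1)=g-\tfrac12\|\mathcal A(J(D_1))\|^2\ge g-3z^2\ge g/4 .$$

Take $w=g/4\ge z^2$. The claims follow from (4) and (8).

*Case 2: $g<4ae$.* Now $z\le\theta^2\sqrt e/400$. We show that the vector $d=(d_i)$ is large, and then that $D_2$ has negative curvature.

Apply (5) to $N=\sum_i\kappa_iu_{p+i}u_{p+i}^T$, for which $-\langle\tilde G,N\rangle=\|\kappa\|^2$. This gives

$$\|\kappa\|\le\sqrt{2e}+8z\le\tfrac32\sqrt e . \tag{9}$$

Let $X'$ attain $\psi(X)$ and put $E'=X-X'$. Then $\langle G,E'\rangle\ge\frac12\|E'\|^2$, so that

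$$e\ge F(X)-F(X-E'/2)\ge\tfrac12\langle G,E'\rangle-\tfrac18\|E'\|^2\ge\tfrac18\|E'\|^2 .$$

Consider $\Psi=\langle\tilde G,\tilde X-X'\rangle-\frac12\|\tilde X-X'\|^2$. Substituting $\tilde X-X'=E'-E$ yields

$$\Psi=\psi(X)-g-7\langle E,E'\rangle+\tfrac{15}2z^2\ge\theta e-4ae-20z\sqrt e\ge\tfrac34\theta e .$$

On the other hand, $\Psi=\frac12\|\tilde G\|^2-\frac12\|X'-(\tilde X-\tilde G)\|^2$. Since $\tilde G\tilde X=0$, the positive parts of the $p$ largest eigenvalues of $\tilde X-\tilde G$ are $\kappa_1,\dots,\kappa_j,\sigma_{j+1},\dots,\sigma_p$ for some $0\le j\le p$. By (6),

$$\Psi\le\tfrac12\sum_{i\le j}(\kappa_i^2-\sigma_i^2)\le\sum_id_i\kappa_i\le\|d\|\,\|\kappa\| .$$

Together with (9), the two bounds on $\Psi$ give

$$\|d\|\ge\tfrac12\theta\sqrt e . \tag{10}$$

By construction,

$$\tilde Y^TD_2=0,\qquad \|D_2D_2^T\|=\|d\|,\qquad \langle\tilde G,D_2D_2^T\rangle=-\sum_id_i\kappa_i .$$

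Since $\sigma_i<\kappa_i$ whenever $d_i>0$, (9) and (8) also give

$$\|D_2\tilde Y^T\|^2=\sum_id_i\sigma_i\le\tfrac32\sqrt e\,\|d\|,\qquad \|D_2D_1^T\|^2=\langle D_1^TD_1,D_2^TD_2\rangle\le\tfrac32z\|d\| . \tag{11}$$

As $Y=\tilde Y-D_1$, we have $\|J(D_2)\|\le\sqrt2\,\|D_2\tilde Y^T\|+2\|D_2D_1^T\|$. Therefore

$$\begin{aligned}
h(D_2)&\le-\sum_id_i\kappa_i+8z\|d\|+\sum_id_i\sigma_i+\|d\|\sqrt{18z\sqrt e}+3z\|d\|\\
&=-\|d\|^2+\|d\|\Big(11z+\sqrt{18z\sqrt e}\Big).
\end{aligned}$$

The last parenthesis is at most $\theta\sqrt e/4$, which is at most $\|d\|/2$ by (10). Thus $h(D_2)\le-w$ for $w=\|d\|^2/2$, and $w\ge\theta^2e/8\ge ae$.

The first claim now follows from (4), and the second holds with equality. For the third, (10), (11) and $z\le\sqrt e/400$ give

$$\|D_2Y^T\|^2\le\tfrac32\big(\tfrac{21}{20}\big)^2\sqrt e\,\|d\|\le7w/\theta .\qquad\square$$

### 4.2 Global Rates

We write $e_k=e(Y_k)$ and assume $e_0>0$.

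**Theorem 5** *Global Rate of the Implicit Method.*
*If (7) holds at an iterate $Y_k$ of Algorithm 2, then*

$$e_{k+1}\le\Big(1-\frac{\rho'(1-\rho')^2\theta a}{81}\Big)e_k .$$

*Proof.* We may assume $e_k>0$. Take $D$ and $w$ from Lemma 4, and let $t=(1-\rho')\sqrt\theta/9$. By (1), (3) and $\|J(D)\|\le2\|DY_k^T\|$,

$$f(Y_k+tD)-m_{Y_k}(tD)\le\big(2\sqrt{14/\theta}+1\big)t^3w\le\frac{9t^3w}{\sqrt\theta}\le(1-\rho')\pi(tD).$$

Hence $tD\in\mathcal T_{Y_k}$, and $\pi(S_k)\ge\pi(tD)\ge t^2ae_k$. Since $S_k\in\mathcal T_{Y_k}$, the actual decrease is at least $\rho'\pi(S_k)$. □

For the classical method, one good direction is not enough. We must show that every step the subproblem solver might return is accepted, once the radius is below a threshold depending on $Y$ only through $e$.

**Theorem 6** *Safe Radius.*
*Suppose that $e>0$ and that (7) holds at $Y$. Put*

$$\ell=\sqrt{\frac{ae}{2p}},\qquad \bar\Delta(e)=\frac c{30}\sqrt{\theta\ell}.$$

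*If $0<\Delta\le\bar\Delta(e)$, then $\Pi(\Delta)\ge\ell\Delta^2$, and every $S$ with $\|S\|\le\Delta$ and $\pi(S)\ge c\,\Pi(\Delta)$ satisfies $\rho(S)>\frac34$.*

*Proof.* With $q$ and $\nu$ as in Lemma 1, we claim that

$$q\ge\ell,\qquad \nu\le15q/\theta . \tag{12}$$

Take $D$ and $w$ from Lemma 4. If $\|D\|\le\Delta$, then

$$q\ge\frac{ae}{\bar\Delta(e)^2}\ge\frac{1800\,p\ell}{\theta}\ge\max\{\ell,\ \theta\sqrt{2e}\},$$

and (12) follows from (5).

If $\|D\|>\Delta$, scaling $D$ to the boundary gives $q\ge w/\|D\|^2$. Let $\sigma=\lambda_{\min}(Y^TY)$. We have

$$\|D\|^2\le\sqrt p\,\|DD^T\|\le\sqrt{2pw},\qquad \sigma\|D\|^2\le\|DY^T\|^2\le7w/\theta .$$

These give $q\ge\ell$ and $\sigma\le7q/\theta$. If $\nu>0$, let $u$ and $v$ be unit eigenvectors for the smallest eigenvalues of $G$ and $Y^TY$. Then $h(uv^T)\le-\nu+2\sigma$, so $q\ge\nu-2\sigma$ by (4). This proves (12).

Lemma 1 now yields

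$$1-\rho(S)\le\frac1c\left(\sqrt{\frac{38\Delta^2}{\theta q}}+\frac{\Delta^2}{2q}\right)\le\frac{\sqrt{38}}{30}+\frac1{1800}<\frac14 .\qquad\square$$

**Theorem 7** *Global Rate of the Classical Method.*
*Let $0<\varepsilon\le\frac12$, and suppose that (7) holds whenever $\varepsilon e_0<e(Y)\le e_0$. Then Algorithm 1 reaches $e_k\le\varepsilon e_0$ within*

$$O\left(\frac p{c^3\theta^5}\log\frac1\varepsilon+\Big|\log\frac{\Delta_0^4}{e_0}\Big|\right)$$

*iterations.*

*Proof.* The sequences $e_k$ and $\bar\Delta_k=\bar\Delta(e_k)$ are nonincreasing. Take any initial run of iterations with $e_k>\varepsilon e_0$. Call an iteration *shrinking* if $\rho_k<\frac14$, *short* if $\|S_k\|=\Delta_k<\bar\Delta_k/4$, and *productive* otherwise. Let $N_1,N_2,N_3$ count the three kinds.

At a productive iteration, either $\Delta_k\ge\bar\Delta_k/4$ or $S_k$ minimizes the model globally. In both cases Theorem 6 gives

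$$e_k-e_{k+1}\ge\frac c4\,\Pi_{Y_k}(\bar\Delta_k/4)\ge\frac{c^3\theta a}{115200\,p}\,e_k .$$

Hence $N_3=O(pc^{-3}\theta^{-5}\log(1/\varepsilon))$.

By Theorem 6, a shrinking iteration has $\Delta_k>\bar\Delta_k$. Consequently the inequality $\Delta_k\ge\bar\Delta_k/4$, once true, remains true, and all short iterations precede all shrinking ones. Each short iteration doubles the radius, so

$$N_2\le\max\{0,\log_2(\bar\Delta_0/\Delta_0)\}.$$

At the last shrinking iteration, if there is one,

$$\varepsilon^{1/4}\bar\Delta_0<\Delta_k\le2^{N_2+N_3}\,4^{1-N_1}\Delta_0 .$$

This gives $2(N_1-1)\le N_2+N_3+\log_2(\Delta_0/\bar\Delta_0)+\frac14\log_2(1/\varepsilon)$. Finally, $|\log(\bar\Delta_0^4/e_0)|=O(\log(2p/(c\theta)))$ is absorbed by the bound on $N_3$. □

### 4.3 The Decrement under Restricted Isometry

If $\mu>\frac12$, the choice $X'=X_*$ gives (7) with $\theta=2-1/\mu$, essentially as in [17]. Reaching the threshold in (2) takes more work. The splitting of the error below follows the approach of [7, 8], and Step 1 is a variant of a geometric inequality proved there. We apply it after a projected step, where Lemma 2 supplies exact optimality conditions for a perturbed gradient.

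**Theorem 8** *Decrement Bound.*
*Under (1) and (2), condition (7) holds for every $Y$, with $\theta=\gamma^3/434$.*

*Proof.* Set $\alpha=(1+\mu)/2$, $\beta=(1-\mu)/2$, $\omega=\sqrt{r/p}$ and $\tau=1+\gamma\le2$. Take $X_\tau,G_\tau,E$ from Lemma 2, and write

$$z=\|E\|,\qquad \sigma=\lambda_p(X_\tau),\qquad Z=X_\tau-X_* .$$

Let $P$ be the orthogonal projector onto a $p$-dimensional space containing the range of $X_\tau$, and let $N=(I-P)X_*(I-P)$. Denote by $N\wedge t$ the matrix obtained by capping the eigenvalues of $N$ at $t$. Put

$$W=N\wedge(\tau\sigma/\alpha),\qquad V=Z+W,\qquad x=\|Z+N\| .$$

Since $(I-P)Z(I-P)=-N$,

$$\|Z\|^2=x^2+\|N\|^2,\qquad \|V\|^2=x^2+\|N-W\|^2\le\|Z\|^2 .$$

*Step 1: $\|W\|\le\tau\omega x/\alpha$.* We may assume $\sigma>0$. Let $W_0=N\wedge\sigma$ and $T=\varphi(N)$, where $\varphi(t)=\min\{1,\sqrt{\sigma/t}\}$ and $\varphi(0)=1$. Then $T$ is a contraction, it is the identity on the range of $P$, and $TNT=W_0$. Comparing blocks with respect to $P$ shows that

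$$\|X_\tau+W_0-TX_*T\|\le x .$$

The matrix $TX_*T$ has rank at most $r$. The $p$ largest eigenvalues of $X_\tau+W_0$ are those of $X_\tau$, and they are at least $\sigma$. The Eckart–Young theorem and $\|W_0\|^2\le r\sigma^2$ give

$$x^2\ge(p-r)\sigma^2+\|W_0\|^2\ge\frac pr\|W_0\|^2 .$$

Since $\tau/\alpha\ge1$, we have $\|W\|\le(\tau/\alpha)\|W_0\|$, and the claim follows.

*Step 2: $\alpha\|V\|-\beta\|Z\|\ge\gamma\|Z\|/6$.* By Step 1 and the Cauchy–Schwarz inequality,

$$\|Z\|^2-\|V\|^2\le\frac{\tau\omega}\alpha\,x\big(\|N\|+\|N-W\|\big)\le\frac{\tau\omega}\alpha\|Z\|\,\|V\| .$$

If $Z\ne0$, the number $y=\|V\|/\|Z\|\le1$ therefore satisfies

$$(\alpha y-\beta)(\alpha y+\beta+\tau\omega)\ge\alpha^2-\beta^2-\tau\omega\beta=\gamma(1-\omega\beta)\ge\gamma/2 .$$

The second factor lies in $(0,3]$, which proves the claim.

*Step 3: testing the gradient against $V$.* Let $s=\langle W,N-W\rangle=(\tau\sigma/\alpha)\operatorname{trace}(N-W)$. If $\sigma>0$, Lemma 2 gives $G_\tau P=0$ and

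$$\langle G_\tau,V\rangle=-\langle G_\tau,N-W\rangle\le\alpha s .$$

If $\sigma=0$, then $W=0$ and $G_\tau\succeq0$, so $\langle G_\tau,V\rangle=-\langle G_\tau,X_*\rangle\le0=\alpha s$.

The ranges of $Z$ and $V$ lie in $\operatorname{range}P+\operatorname{range}X_*$, which has dimension at most $p+r$. On the symmetric matrices with range in this space, the form $\langle\mathcal A(\cdot),\mathcal A(\cdot)\rangle$ has its spectrum in $[\alpha-\beta,\alpha+\beta]$. Since $\langle Z,V\rangle=\|V\|^2+s$,

$$\langle\mathcal A(Z),\mathcal A(V)\rangle\ge\alpha(\|V\|^2+s)-\beta\|Z\|\,\|V\| .$$

With $K=\nabla F(X_*)$ we have $G_\tau=K+\mathcal A^*\mathcal A(Z+E)-\tau E$. Combining the bounds above with (1) and Step 2 yields

$$\langle K,V\rangle+\frac\gamma6\|Z\|\,\|V\|\le3z\|V\| . \tag{13}$$

*Step 4: conclusion.* Optimality of $X_*$ gives $K\succeq0$ and $\langle K,X_*\rangle=0$. Thus $\langle K,V\rangle\ge\langle K,X_\tau\rangle\ge0$. By Step 2, $V=0$ only if $Z=0$. Hence (13) implies $\|Z\|\le18z/\gamma$ and $\langle K,X_\tau\rangle\le54z^2/\gamma$, so that

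$$F(X_\tau)-F_*=\langle K,X_\tau\rangle+\tfrac12\|\mathcal A(Z)\|^2\le216z^2/\gamma^2 .$$

Lemma 2 gives $\psi(X)\ge\langle G,E\rangle-z^2/2\ge\gamma z^2/2$. Both $z^2$ and $\langle G,E\rangle$ are therefore at most $2\psi(X)/\gamma$. By convexity,

$$e\le\langle G,E\rangle+F(X_\tau)-F_*\le434\,\psi(X)/\gamma^3 .\qquad\square$$

**Theorem 9** *Logarithmic Complexity.*
*Assume (1) and (2), and let $0<\varepsilon\le\frac12$. From every $Y_0$, Algorithms 1 and 2 reach*

$$e_k\le\varepsilon e_0\qquad\text{and}\qquad\|Y_kY_k^T-X_*\|^2\le2\varepsilon e_0/\mu$$

*within, respectively,*

$$O\left(\frac p{c^3\gamma^{15}}\log\frac1\varepsilon+\Big|\log\frac{\Delta_0^4}{e_0}\Big|\right)\qquad\text{and}\qquad O\left(\frac{1}{\rho'(1-\rho')^2\gamma^{15}}\log\frac1\varepsilon\right)$$

*iterations.*

*Proof.* Combine Theorems 5, 7 and 8. The distance bound follows from (2) and the identity $e=\langle K,X\rangle+\frac12\|\mathcal A(X-X_*)\|^2$. □

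The argument has two further consequences.

*Noisy measurements.* Let $C=0$ and $b=\mathcal A(X_*)+\eta$, where $X_*\in\mathcal P_r$ need not be a minimizer, and assume (2) up to rank $2p+r$. Put $\xi=\sqrt{3p}\,\|\mathcal A^*(\eta)\|_2$ and redefine $F_*=F(X_*)-\xi^2/(2\mu)$. For $X\in\mathcal P_{2p}$,

$$F(X)-F_*\ge\tfrac\mu2\big(\|X-X_*\|-\xi/\mu\big)^2 .$$

Theorems 5–7 use only that $F_*$ bounds $F$ from below on $\mathcal P_{2p}$, so they still apply. Inequality (13) now gives $\|Z\|\le6(3z+\xi)/\gamma$, and Step 4 gives $e=O(\psi/\gamma^3+\xi^2/\gamma^2)$. Thus (7) holds, with $\theta$ of order $\gamma^3$, until $e=O(\xi^2/\gamma^2)$. Both methods therefore keep their rates until $\|Y_kY_k^T-X_*\|=O(\xi/\gamma^{3/2})$.

*Square factors.* If $p=n$, no isometry is needed. Suppose that $F(X)-F_*\ge\frac\mu2\|X-X_*\|^2$ on the initial sublevel set, where $0<\mu\le1$ and $X_*$ is the minimizer nearest to $X$. The choice $X'=X+\frac\mu2(X_*-X)$ gives (7) with $\theta=\mu/4$, and Theorems 5 and 7 apply.

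## 5 Worst-Case Examples

The first example shows that no radius update can make the iteration count of the exact classical method independent of $p$.

**Theorem 10** *Explicit versus Implicit Regions.*
*Let $n=p=r\ge2$ and $F(X)=\frac12\|X-M\|^2$, where $M=\operatorname{diag}(m_1,\dots,m_p)$ and $2\ge m_1>\dots>m_p\ge1$. There is a neighborhood of $0$ with the following property. Every method that starts there, never increases $f$, and moves only by exact minimizers of the Newton model over Frobenius balls has $e_k>e_0/8$ for all $k\le p/2$. Algorithm 2 reaches $e_k\le e_0/8$ in a number of iterations depending only on $\rho'$.*

*Proof.* The last statement is Theorem 9 with $\gamma=1$.

Suppose that only the first $k<p$ rows of $Y$ can be nonzero, and let $s_i^T$ denote the rows of $S$. The model is the sum of a function of $s_1,\dots,s_k$ and

$$\sum_{i>k}s_i^T(Y^TY-m_iI)s_i .$$

A minimizer over a ball is a stationary point of $m_Y(S)+\lambda\|S\|^2$ for some $\lambda\ge0$ that makes this function convex [21]. Convexity gives $Y^TY+(\lambda-m_{k+1})I\succeq0$. The corresponding matrices for $i>k+1$ are then positive definite, so those $s_i$ vanish.

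Starting at $Y_0=0$, the iterate $Y_k$ therefore has at most $k$ nonzero rows. For $k\le p/2$ this gives $e_k\ge p/4$, whereas $e_0<2p$.

If no neighborhood had the stated property, there would be runs of length $\lfloor p/2\rfloor$ that violate it and whose starting points tend to $0$. The sublevel sets of $f$ are compact, so a subsequence of these runs converges. Each displacement $S$, including a zero one, minimizes the model over the ball of radius $\|S\|$, and this property passes to the limit. The limiting run contradicts the preceding paragraph. □

The factor $\log(1/\varepsilon)$ is necessary for both methods. For $n=p=1$ and $F(X)=X^2/2$, we have $\pi(s)=-2y^3s-3y^2s^2$. Any step with $\pi(s)\ge0$ satisfies $|y+s|\ge|y|/3$, so $e_{k+1}\ge e_k/81$. The bound for Algorithm 2 is thus of optimal order in $\varepsilon$.

Finally, the condition $\gamma>0$ cannot be weakened, as an example of the kind used in [7, 8] shows. Let $0<\mu<1$ and $n=p+r$, and set

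$$U=\tfrac1{\sqrt2}\operatorname{diag}\big(I_p/\sqrt p,\,-I_r/\sqrt r\big),\qquad \mathcal A^*\mathcal A(W)=W-(1-\mu)\langle U,W\rangle U .$$

The isometry bounds in (1) and (2) then hold for all ranks. Take

$$X_*=\frac{1+\mu}{1-\mu}\sqrt{\frac pr}\,\operatorname{diag}(0,I_r),\qquad b=\mathcal A(X_*),\qquad C=0 .$$

At $Y=[I_p\ \ 0]^T$ one finds $G=-\nu\operatorname{diag}(0,I_r)$, with $\nu=\frac{2\mu}{1-\mu}\sqrt{p/r}$. Hence $GY=0$ and $h(S)\ge(1-\nu)\|S_2\|^2$, where $S_2$ consists of the last $r$ rows of $S$. If $\gamma\le0$, then $\nu\le1$, and no step decreases the model although $e(Y)>0$.

## 6 Conclusion

For factored semidefinite least squares, the restricted isometry threshold that excludes spurious second-order critical points also guarantees logarithmic iteration complexity of the classical trust-region method. The reason is that the performance ratio can be bounded without reference to the spectrum of the iterate. Defining the region by that ratio, as proposed in [1], also removes the dependence on the block size.

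These results count outer iterations in exact arithmetic, and they concern quadratic $F$. They do not bound the inner work, and the step requirement of Algorithm 1 is stronger than truncated conjugate gradients alone can guarantee. For the exact classical method, it remains open where the worst case lies between $p+\log(1/\varepsilon)$ and $p\log(1/\varepsilon)$.
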